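# Logarithmic Tracking Error for Distributed MAP Estimation: Optimal Worst-Case Bounds in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies a sensor network that tracks a time-varying maximum a posteriori probability (MAP) estimate with one exchange between neighbors per sample. The local log-likelihoods are smooth and strongly concave with condition number $\kappa$, the network Laplacian has condition number $\chi$, and the local gradients at the optimum drift by at most $\delta$ per sample in conditional mean. Under these hypotheses Jakubiec and Ribeiro bounded the limit inferior of the errors of their D-MAP algorithm, with factors of order $\kappa\chi$ for the multipliers and $\kappa\chi^{3/2}$ for the estimates. With a different dual update and unrestricted local computation, we reduce both factors to order $\sqrt\chi\log(2\kappa p)$ in dimension $p$ if neighbors may exchange log-likelihoods. If they exchange one vector, as in D-MAP, we obtain order $p\sqrt\chi\log^2(2\kappa p)$. The bounds control the limit superior of the mean error and do not involve the number of sensors. For fixed $p$, the first order is optimal among all distributed algorithms, in the worst case over admissible objectives and over networks with a given, sufficiently large, bound on $\chi$. For fixed $p\ge2$ we determine in the same sense the optimal estimation error of algorithms limited to two gradient or maximization calls per sample. Its order is $\sqrt\chi\,\ell\,[1+\ell/\log(2\chi\ell)]$ with $\ell=\log_2(2\kappa)$.**

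***Index Terms*—Distributed estimation, dynamic optimization, lower bounds, wireless sensor networks.**

## I. Introduction

We consider a network of sensors that follows a changing signal from noisy local measurements. The benchmark is the MAP estimate that a fusion center would form from a window of recent data. Neighbors communicate once per sample, so the benchmark moves while the network is computing it. We ask how far behind the network has to stay.

Jakubiec and Ribeiro [1] addressed this problem with D-MAP, which takes one dual gradient step per sample. Their only hypothesis on time variation is that the local gradients at the optimum drift by at most $\delta$ in conditional mean. The optimum itself may jump, and the curvature may change freely within its bounds. Their main theorem bounds the limit inferior of the multiplier error, in mean and almost surely, by $(1+\kappa\chi)\delta/\gamma$ at the best stepsize. Here $\gamma^2$ is the spectral gap of the network. The resulting bound for the estimates is $\sqrt\chi(1+\kappa\chi)M\delta$, where $1/M$ is the strong concavity constant.

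Later work analyzed the alternating direction method of multipliers [2], second order multiplier methods [3], and diffusion and gradient tracking [4]. Random curvature is treated in [5] and temporally weighted streaming data in [6]. These results also restrict the motion of the optimum, and their constants, where explicit, grow as a power of $\kappa$.

A second line of work uses acceleration. Madden, Becker, and Dall'Anese [7] obtain a centralized tracking error of order $\sqrt\kappa$ by freezing the objective for a block of iterations. Combining this device with the accelerated dual method of Scaman et al. [8] gives the factor $\sqrt{\kappa\chi}$. We regard this as the best previously available factor that is independent of the network size. The lower bounds of order $\sqrt\kappa$ in [7]–[9] use high dimension and restrict the form of the iterates. Restrictions on what nodes may share are also made in recent static lower bounds [10].

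In low dimension there are other tools. Cutting planes have been used in networks [11], and the center-of-gravity method of Levin and Newman has been implemented with a coordinator [12]. Emulating a coordinator, or flooding the data, costs a delay of the order of the diameter, which is unbounded at fixed $\chi$. Likelihood consensus [13] averages the log-likelihoods themselves. When this averaging is accelerated, its weights can be negative and the averaged functions need not be concave.

This paper shows that, under the hypotheses of [1] and in fixed dimension, the best worst-case factor is $\sqrt\chi\log(2\kappa)$. For algorithms that probe the log-likelihoods only twice per sample, the best factor in dimension at least two contains almost a second logarithm, and we determine its exact order too. The upper bounds rest on solvers that tolerate approximate agreement among sensors. The lower bounds hold for messages of any length.

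Section II states the problem and the algorithm. Section III gives the upper bounds in Theorem 1. That theorem also strengthens the form of both conclusions of [1]: (i) the mean error is bounded at every time, and (ii) almost surely, large errors occupy only a small fraction of time. Its proof is in Section III-A. Section IV proves the matching lower bounds in Theorems 2 and 3, and Section V concludes.

## II. Problem Formulation

Consider an undirected network of $K\ge2$ sensors. At time $n$, sensor $k$ takes an observation $x_k^n$ of a Markov signal $s^n\in\mathbb R^J$. At time $t$ the unknown is the window $s=(s^{t-W+1},\dots,s^t)\in\mathbb R^p$, with $p=JW$. The local objective is the negative log-likelihood

$$\phi_k(s,t)=-\sum_{n=t-W+1}^{t}\ln \mathrm P(x_k^n|s^n)-\frac1K\sum_{n=t-W+2}^{t}\ln \mathrm P(s^n|s^{n-1}).\tag{1}$$

As in [1], the analysis uses only the properties of $\phi_k$ listed in Section III. The centralized estimate and the optimal local gradients are

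$$s_{\rm MAP}(t)=\arg\min_s\sum_k\phi_k(s,t),\qquad y_k^*(t)=\nabla\phi_k(s_{\rm MAP}(t),t).\tag{2}$$

A symbol without its sensor index denotes the array of all $K$ values. The array $s^*(t)$ consists of $K$ copies of $s_{\rm MAP}(t)$.

Let $\mathbf C$ be the oriented incidence matrix, with one row per edge, acting blockwise on arrays. Since $\sum_ky_k^*(t)=0$, there is a unique $\lambda_0^*(t)\in\mathrm{Im}(\mathbf C)$ with $\mathbf C^T\lambda_0^*(t)=y^*(t)$. It is the optimal multiplier of least norm for the agreement constraint $\mathbf Cs=0$, and it is the target of [1, Theorem 1]. Listing both orientations of each edge, as [1] does, only rescales $\mathbf C$ and the multipliers.

### A. Distributed Algorithms

In a *distributed algorithm*, at each time $t$ sensor $k$ receives $\phi_k(\cdot,t)$, outputs an estimate $s_k(t)$, and then sends one message to each neighbor. If the algorithm maintains multipliers, each is output by an endpoint of its edge. Sensors know the network and the problem constants and may use random bits. Their memory and computation are unrestricted.

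We consider two further restrictions.

- The algorithm has *short messages* if every message is one vector of $\mathbb R^p$.
- It is *black-box* if each sensor accesses its objectives through at most two calls per sample. A call at time $t$ names a time $u\le t$. It returns either $\nabla\phi_k(s,u)$ for a chosen $s$, or the minimizer of $\phi_k(s,u)-y^Ts$ for a chosen $y$.

D-MAP satisfies both restrictions.

### B. Block Dual Updates

We keep the primal iteration of D-MAP and update the multipliers once every $N$ samples, following the freezing device of [7].

**Primal iteration.** Put $y(t)=\mathbf C^T\lambda(t)$. Sensor $k$ outputs

$$s_k(t)=\arg\min_s\ \phi_k(s,t)-y_k(t)^Ts.\tag{3}$$

**Dual iteration.** For $jN\le t<(j+1)N$, hold $\lambda(t)=\lambda(jN)$. During these samples, work on the objectives of time $jN$ to find $\lambda((j+1)N)\in\mathrm{Im}(\mathbf C)$ with

$$\|y((j+1)N)-y^*(jN)\|\le\tfrac12\|y(jN)-y^*(jN)\|.\tag{4}$$

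A *halving routine of length $N$* is a procedure that always achieves (4) and leaves each new multiplier at both ends of its edge.

## III. Convergence Properties

We use the assumptions of [1], written for the convex functions $\phi_k$ and for a fixed sampling period. Let $\mathcal F_t$ denote the history up to time $t$.

(A1) The network is connected. The smallest and largest nonzero singular values of $\mathbf C$ are $\gamma$ and $\Gamma$.

(A2) Each gradient $\nabla\phi_k(\cdot,t)$ is $1/m$-Lipschitz.

(A3) Each $\phi_k(\cdot,t)$ is $1/M$-strongly convex.

(A4) The initial multiplier lies in $\mathrm{Im}(\mathbf C)$, for instance $\lambda(0)=0$.

(A5) For all $t$, $\ \mathbb E[\,\|y^*(t+1)-y^*(t)\|\mid\mathcal F_t]\le\delta$.

Write

$$\kappa=M/m,\qquad\chi=\Gamma^2/\gamma^2,\qquad\ell=\log_2(2\kappa),\qquad\ell_p=\log_2(2\kappa p).$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A subscript $p$ lets them depend on $p$ alone.

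The quantity $e(t)=\|y(t)-y^*(t)\|$ controls both errors of interest:

$$\|\lambda(t)-\lambda_0^*(t)\|\le e(t)/\gamma,\qquad\|s(t)-s^*(t)\|\le Me(t).\tag{5}$$

The first inequality holds because both multipliers lie in $\mathrm{Im}(\mathbf C)$. The second follows from (A3) and $\nabla\phi_k(s_k(t),t)=y_k(t)$.

**Theorem 1:** Assume (A1)–(A5) and run (3)–(4) with a halving routine of length $N$. For every $t$,

$$\mathbb E\,e(t)\le2^{-\lfloor t/N\rfloor}\,\mathbb E\,e(0)+3N\delta.\tag{6}$$

Almost surely, for every $a>0$,

$$\limsup_{T\to\infty}\frac1T\,\#\{t\le T:e(t)>a\}\le\frac{3N\delta}{a}.\tag{7}$$

Deterministic halving routines that do not use $\delta$ exist with the following lengths.

(a) Without restrictions, $N=O(\sqrt\chi\,\ell_p)$. Suppose in addition that, up to additive constants, the objectives lie in a known $q$-dimensional space containing the linear functions. Then $N=O(\lceil q/p\rceil\sqrt\chi\,\ell_p)$ with short messages.

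(b) For a black-box algorithm with short messages, $N=O\big(\sqrt\chi\,\min\{p\,\ell_p^2,\sqrt\kappa\}\big)$.

(c) For a black-box algorithm, $N=O_p\big(\sqrt\chi\,\ell\,[1+\ell/\log_2(2\chi\ell)]\big)$.

*Proof:* See Section III-A. ∎

By (5), the factor $3N$ replaces both $1+\kappa\chi$ and $\sqrt\chi(1+\kappa\chi)$ in the bounds of [1]. When $e(0)$ has finite mean, (6) bounds the limit superior of the mean error. Statement (7) implies $\liminf_te(t)\le3N\delta$ almost surely, which is the form of the second conclusion of [1].

The term $\sqrt\kappa$ in (b) is the combination of [7] and [8] mentioned in the introduction and is not new. We include it so that, up to an absolute constant, (b) is at least as good as [1] in every dimension.

*Remark 1:* The condition number is large in the models that motivate the problem. Take the linear Gaussian model of [1] with sampling period $T_s$, full-rank observation matrices, and fixed $W\ge2$. The observation terms of (1) have curvature of order $T_s$. The transition terms have curvature of order $1/T_s$ and vanish on noiseless trajectories. Hence $\kappa$ is of order $T_s^{-2}$. The objectives are quadratic, so (a) applies with $q=p(p+3)/2$ and short messages. The factor $T_s^{-2}$ of D-MAP, or $T_s^{-1}$ after acceleration, becomes $\log(1/T_s)$.

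### A. Proof of Theorem 1

We first derive (6) and (7) and then construct the routines. Put $d_u=\|y^*(u)-y^*(u-1)\|$. By (4), for $jN\le t<(j+1)N$,

$$e((j+1)N)\le\tfrac12e(jN)+\sum_{u=jN+1}^{(j+1)N}d_u,\qquad e(t)\le e(jN)+\sum_{u=jN+1}^{t}d_u.$$

Iterating gives

$$e(t)\le2^{-\lfloor t/N\rfloor}e(0)+\sum_{u=1}^t\omega_{tu}d_u,\tag{8}$$

where the weights are deterministic, $0\le\omega_{tu}\le4\cdot2^{-(t-u)/N}$, and $\sum_u\omega_{tu}\le3N$. Taking expectations proves (6).

For (7), fix $a'\in(0,a)$ and an integer $H$. Split the sum in (8) as $X_t+Y_t$, where $X_t$ contains the terms with $u>t-H$. Markov's inequality gives $\mathrm P(X_t>a'\mid\mathcal F_{t-H})\le3N\delta/a'$. Apply the strong law for bounded martingale differences on each residue class modulo $H$. It shows that $\{t:X_t>a'\}$ has upper density at most $3N\delta/a'$ almost surely.

The variables $\sqrt{d_u}$ have conditional second moments at most $\delta$. The martingale strong law therefore gives $\limsup_TT^{-1}\sum_{u\le T}\sqrt{d_u}\le\sqrt\delta$. By subadditivity of the square root,

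$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sqrt{Y_t}\le2\sqrt\delta\sum_{j\ge H}2^{-j/(2N)}.$$

Thus the upper density of $\{t:Y_t>(a-a')/2\}$ tends to zero as $H\to\infty$. The first term of (8) tends to zero. Letting $a'\uparrow a$ proves (7) for all rational $a$, and monotonicity extends it to all $a$.

We turn to the routines. Freeze the objectives and drop the time index. Multiply objectives and multipliers by $M$, so that curvatures lie in $[1,\kappa]$. For an array $z$, let $\bar z$ be its average and put $\|z\|_K=(K^{-1}\sum_k\|z_k\|^2)^{1/2}$. We identify a vector with the corresponding constant array. Define

$$G_k(s)=\nabla\phi_k(s)-y_k,\qquad G_0=\frac1K\sum_{k=1}^KG_k,\qquad R=\|y-y^*\|_K,$$

and let $G(z)$ be the array with entries $G_k(z_k)$. Then $G_0(s^*)=0$ and $G(s^*)=y^*-y$. Throughout, the index $0$ marks reference quantities that are used only in the analysis.

All communication is by Chebyshev averaging, as in [8]. For $\epsilon\in(0,1)$, a rescaled Chebyshev polynomial $\pi$ of degree $\lceil\frac12\sqrt\chi\ln(2/\epsilon)\rceil$ has $\pi(0)=1$ and $|\pi|\le\epsilon$ on $[\gamma^2,\Gamma^2]$. An *averaging* is a multiplication by $\mathbf P=\pi(\mathbf C^T\mathbf C)$, which takes $\deg\pi$ exchanges. The matrix $\mathbf P$ has norm one, fixes constant arrays, and satisfies $\|\mathbf Pz-\bar z\|_K\le\epsilon\|z-a\|_K$ for every vector $a$. Consequently,

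$$\|\mathbf PG(z)-\overline{G(z)}\|_K\le\epsilon(R+\kappa\|z-s^*\|_K),\qquad\|\overline{G(z)}-G_0(a)\|\le\kappa\|z-a\|_K.\tag{9}$$

Put $Z=2\kappa p$ and $\theta=1/(32\kappa^3p)$. We write $a\preceq b$ if $a\le Z^{O(1)}b$ uniformly in $\epsilon$. We will take $\epsilon=Z^{-c}$ for a large absolute constant $c$, so that an averaging takes $O(\sqrt\chi\,\ell_p)$ exchanges.

The first lemma reduces (4) to a primal problem.

**Lemma 1:** Let $\epsilon\le1/5$, and suppose that the sensors hold an array $\hat s$ with

$$\|\hat s-s^*\|_K\le R/(4\kappa).\tag{10}$$

Then one gradient call and one averaging achieve (4).

*Proof:* Write $1-\pi(x)=x\tilde\pi(x)$ and set $\lambda^+=\lambda+\mathbf C\tilde\pi(\mathbf C^T\mathbf C)G(\hat s)$. This takes $\deg\pi$ exchanges, and $\lambda^+\in\mathrm{Im}(\mathbf C)$. The array $y^+=\mathbf C^T\lambda^+$ equals $y+(\mathbf I-\mathbf P)G(\hat s)$, so

$$y^+-y^*=(\mathbf I-\mathbf P)(G(\hat s)-G(s^*))-\mathbf PG(s^*).$$

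Since $G(s^*)$ has average zero, $\|y^+-y^*\|_K\le(1+\epsilon)R/4+\epsilon R\le R/2$. ∎

The sensors know neither $R$ nor the region that contains $s^*$, so they first agree approximately on a search ball. Let $x_k$ be the zero of $G_k$, which is the output of (3) at the start of the block. With two averagings the sensors compute

$$c_k=(\mathbf Px)_k,\qquad\rho_k=\|(\mathbf PG(c))_k\|.$$

The reference values are $c_0=\bar x$ and $\rho_0=\|G_0(c_0)\|$. Let $B_k$ be the closed ball with center $c_k$ and radius $\rho_k$, and put $\Delta_k=\|c_k-c_0\|+|\rho_k-\rho_0|$.

**Lemma 2:** We have $s^*\in B_0$, $\rho_0\le\kappa R$, and $\|\Delta\|_K\le4\kappa\epsilon R$.

*Proof:* Strong convexity gives $\|x-s^*\|_K\le R$. Hence $\|c_0-s^*\|\le R$, $\|c-s^*\|_K\le R$, and $\|c-c_0\|_K\le\epsilon R$. The first two claims follow from $\|c_0-s^*\|\le\rho_0\le\kappa\|c_0-s^*\|$. By (9), $\|\rho-\rho_0\|_K\le3\kappa\epsilon R$, which gives the third. ∎

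For part (a), the sensors average their functions, as in [13]. The averaged gradient is accurate at any fixed point for most sensors, but it can be wrong at points that a sensor selects adaptively. A small random perturbation removes this dependence. Saks and Zhou [14] use perturbations for a similar purpose in another setting.

**Lemma 3:** After the balls are computed, one averaging of the functions $\phi_k(s)-y_k^Ts$ suffices to achieve (10), with $\epsilon=Z^{-O(1)}$.

*Proof:* The averaging gives sensor $k$ the map $\hat G_k=\sum_l\mathbf P_{kl}G_l$. Put $\hat G_0=G_0$ and $n=\lceil\kappa\ln(16\kappa^2)\rceil$, and let $\Pi_k$ be the projection onto $B_k$. For $k=0,\dots,K$ define a Markov chain with $a_k^0=c_k$. Given $a_k^j$, draw $u_k^j$ uniformly from the ball with center $a_k^j$ and radius $\theta\rho_k$, and set

$$a_k^{j+1}=\Pi_k\big(u_k^j-\hat G_k(u_k^j)/\kappa\big).$$

The output $\hat s_k=\mathbb E\,a_k^n$ is a deterministic function of the data held by sensor $k$.

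The map $u\mapsto u-G_0(u)/\kappa$ fixes $s^*\in B_0$ and is $(1-1/\kappa)$-Lipschitz. Therefore

$$\|\hat s_0-s^*\|\le(e^{-n/\kappa}+\kappa\theta)\rho_0\le R/(8\kappa).\tag{11}$$

Put $D_k(u)=\|\hat G_k(u)-G_0(u)\|$ and $\Xi_k=\Delta_k+\sum_{j<n}\mathbb E\,D_k(u_0^j)$. Each $u_0^j$ lies within $3\kappa R$ of $s^*$, and its law does not depend on $k$. Lemma 2, (9), and Minkowski's inequality give $\|\Xi\|_K\preceq\epsilon R$. We claim that

$$\|\hat s_k-\hat s_0\|\le(1+8pn/\theta)\,\Xi_k.\tag{12}$$

We always have $\|a_k^n-a_0^n\|\le2\rho_0+\Delta_k$, which proves (12) when $\rho_0=0$. For $\rho_0>0$ we use two elementary facts.

First, $\|\Pi_k(a)-\Pi_0(a)\|\le\Delta_k$ for every $a$, as one sees by changing the center and then the radius. Thus $u_k^j=u_0^j$ implies $\|a_k^{j+1}-a_0^{j+1}\|\le\Delta_k+D_k(u_0^j)$.

Second, consider two balls with centers $a,a'$ and radii $r>0,r'$, and put $d=\|a-a'\|+|r-r'|$. Their uniform laws are within total variation distance $2pd/r$. Indeed, if $d<r$, both contain the ball with center $a$ and radius $r-d$. Their common mass is then at least $((r-d)/(r+d))^p\ge1-2pd/r$.

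Couple chains $k$ and $0$ maximally at each step until they separate. By the two facts, the probability that $u_k^j\ne u_0^j$ for some $j<n$ is at most $4pn\,\Xi_k/(\theta\rho_0)$. On this event the final distance is at most $2\rho_0+\Delta_k$. Otherwise it is at most $\Delta_k+D_k(u_0^{n-1})$. This proves (12).

Hence $\|\hat s-\hat s_0\|_K\preceq\epsilon R$. Together with (11), this gives (10) for a suitable $\epsilon=Z^{-O(1)}$. ∎

Lemmas 1–3 use four averagings in total. In a $q$-dimensional space the functions are averaged through their coefficients, $p$ at a time. This proves (a).

For (b) and (c) we use a center-of-gravity method with soft cuts, whose queries depend continuously on the data. To make several cuts per phase we use nets, which also reduce the number of rounds in low-dimensional linear programming [15].

Call a finite set $\mathcal N\subset\mathbb R^p$ a *$\nu$-net* if every open convex set disjoint from $\mathcal N$ has probability at most $\nu$ under every log-concave law with zero mean and identity covariance. Appendix A shows that $\{0\}$ is a $2/3$-net. For each $\nu\le2/3$ it also gives a $\nu$-net with at most $(4p/\nu)^{2p}$ points, each of norm at most $4p/\nu$.

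**Lemma 4:** Let $\mathcal N$ be a $\nu$-net with $\nu\le2/3$. Suppose that $1/\nu$, $|\mathcal N|$, and the norms of its points are at most $Z$. Put $\alpha=\theta^2/(4\kappa)$. After the balls are computed, (10) can be achieved with $\epsilon=Z^{-O(1)}$ in

$$n=1+\left\lfloor\frac{p\ln(2/\alpha)}{\ln(3/(4\nu))}\right\rfloor\tag{13}$$

phases. Each phase consists of $|\mathcal N|$ gradient calls per sensor, followed by $2|\mathcal N|$ vector averagings that may run in parallel.

*Proof:* Put $\tau=\alpha/(16p)$ and $\beta=\tau^{-1}\ln(8/\nu)$. Let $U$ be the open unit ball and $\Pi$ the projection onto its closure. Cuts are indexed by $i=(j,z)$, where $j\le n$ is the phase and $z\in\mathcal N$. For $k=0,\dots,K$ define on $U$ the weight

$$w_k^j(u)=\exp\Big(-\beta\sum_{i\text{ before phase }j}\big[(b_k^i)^T(u-a_k^i)\big]_+\Big).$$

Let $\mu_k^j$ and $\Sigma_k^j$ be the mean and covariance of the density proportional to $w_k^j$. In phase $j$ the query points are

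$$u_k^i=\Pi\big(\mu_k^j+(\Sigma_k^j)^{1/2}z\big),\qquad s_k^i=c_k+2\rho_ku_k^i.$$

The sensors compute $a^i=\mathbf Pu^i$ and $v^i=\mathbf PG(s^i)$. The reference values are the exact averages of the sensors' values, $a_0^i=\overline{u^i}$ and $v_0^i=\overline{G(s^i)}$. This choice prevents disagreement from compounding over phases. For all $k$ set

$$b_k^i=v_k^i/\max\{\|v_k^i\|,\rho_k\},$$

with $0/0=0$. Sensor $k$ outputs the coordinatewise minimum $\hat s_k=\min_i(s_k^i+\|v_k^i\|\mathbf 1)$.

*Step 1: The sensors stay close to the reference.* Since $\|s_k^i-s^*\|\le3\rho_0+2\Delta_k$, Lemma 2 and (9) give $\|v^i-v_0^i\|_K\preceq\epsilon R$. Also $\|a^i-a_0^i\|_K\le\epsilon$. From the definition of $b_k^i$ and $\|b_k^i\|\le1$,

$$\rho_0\|b_k^i-b_0^i\|\le2\|v_k^i-v_0^i\|+\Delta_k.$$

On $U$, the difference $|\ln w_k^j-\ln w_0^j|$ is at most

$$h_k=\beta\sum_i\big(2\|b_k^i-b_0^i\|+\|a_k^i-a_0^i\|\big),$$

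and the preceding bounds give $\rho_0\|h\|_K\preceq\epsilon R$.

The two normalized densities are within total variation distance $\min\{1,2h_k\}$. As they are supported on $U$, their means and covariances differ by $O(\min\{1,h_k\})$. The spectral norm inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$ then gives $\|u_k^i-u_0^i\|^2\preceq h_k$. Averaging over $k$ and using $\rho_0\le\kappa R$, we get $\rho_0\|u^i-u_0^i\|_K\preceq\sqrt\epsilon R$.

Now $\|s_k^i-s_0^i\|\le2\Delta_k+2\rho_0\|u_k^i-u_0^i\|$. With (9), it follows that some $\eta\preceq\sqrt\epsilon R$ bounds, for every $i$, each of

$$\|s^i-s_0^i\|_K,\quad\rho_0\|a_0^i-u_0^i\|,\quad\|v_0^i-G_0(s_0^i)\|,\quad\|v^i-G_0(s_0^i)\|_K.\tag{14}$$

*Step 2: Some reference query is accurate.* We show that

$$\min_i\|s_0^i-s^*\|\le2\theta\rho_0+3\eta/\tau.\tag{15}$$

Since $\|s_0^i-s^*\|\le3\rho_0$, we may assume $\eta<\tau\rho_0$. Put $u^*=(s^*-c_0)/(2\rho_0)$, so that $\|u^*\|\le1/2$. Suppose for a contradiction that $\|u_0^i-u^*\|>\theta$ for all $i$. Strong convexity and (14) give

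$$(v_0^i)^T(u_0^i-u^*)\ge2\rho_0\theta^2-\tfrac32\eta\ge\rho_0\theta^2,\qquad\|v_0^i\|\le4\kappa\rho_0.$$

Thus $r_i:=(b_0^i)^T(u_0^i-u^*)\ge\alpha$, while $\|a_0^i-u_0^i\|\le\tau$. Every reference weight, including $w_0^{n+1}$, therefore equals its maximal value $1$ on the ball of radius $\alpha/2$ about $u^*$.

Fix a phase $j$, and let $\mathrm P_j$ be the law proportional to $w_0^j$. Let $S$ be the set of $u\in U$ with $(b_0^i)^T(u-a_0^i)<\tau$ for all cuts $i$ of this phase. For $u\in S$ and each such $i$,

$$(b_0^i)^T(u-u^*)<r_i+2\tau\le\Big(1+\frac1{8p}\Big)r_i.$$

Contract $S$ toward $u^*$ by the factor $(1+1/(8p))^{-1}$. The resulting open convex set $S'\subset U$ contains no query $u_0^i$ of this phase. Hence it contains none of the points $\mu_0^j+(\Sigma_0^j)^{1/2}z$, and the net property gives $\mathrm P_j(S')\le\nu$.

The weight is log-concave and maximal at $u^*$, so it does not decrease under the contraction. A change of variables gives $\mathrm P_j(S)\le e^{1/8}\nu$. Outside $S$, the new cuts multiply the weight by at most $e^{-\beta\tau}=\nu/8$. Therefore

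$$\int_Uw_0^{j+1}\le\Big(e^{1/8}+\frac18\Big)\nu\int_Uw_0^j\le\frac{4\nu}3\int_Uw_0^j.$$

After $n$ phases this yields $(\alpha/2)^p\le(4\nu/3)^n$, contrary to (13). This proves (15).

*Step 3: The output is accurate.* Put $\hat s_0=\min_i(s_0^i+\|G_0(s_0^i)\|\mathbf 1)$. Every coordinate of $s_0^i+\|G_0(s_0^i)\|\mathbf 1-s^*$ lies between $0$ and $2\kappa\|s_0^i-s^*\|$. By (15),

$$\|\hat s_0-s^*\|\le2\kappa\sqrt p\,(2\theta\rho_0+3\eta/\tau)\le\frac R{8\kappa}+\frac{6\kappa\sqrt p\,\eta}\tau.$$

By (14), $\|\hat s-\hat s_0\|_K\le2\sqrt p\,n|\mathcal N|\eta$. Both terms containing $\eta$ are $\preceq\sqrt\epsilon R$, so a suitable $\epsilon=Z^{-O(1)}$ gives (10). ∎

We now count samples. One call per sample is spent on (3), and the other is available to the routine. With $\mathcal N=\{0\}$ there are $O(p\ell_p)$ phases. Running the averagings one after another uses short messages and gives $N=O(p\sqrt\chi\,\ell_p^2)$. Appendix B gives $N=O(\sqrt{\kappa\chi})$. This proves (b).

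For (c), put $b=\min\{Z,\sqrt\chi\,\ell\}$. If $b<(6p)^{4p}$, then $\ell=O_p(1)$ and (b) suffices. Otherwise take $\nu=4p\,b^{-1/(2p)}$ and the net of Appendix A. It has at most $b$ points, satisfies the hypotheses of Lemma 4, and has $3/(4\nu)\ge b^{1/(4p)}$. The number of phases is

$$O_p(1+\ell/\log b)=O_p\big(1+\ell/\log_2(2\chi\ell)\big).$$

With its averagings run in parallel, each phase takes $b+O(\sqrt\chi\,\ell_p)=O_p(\sqrt\chi\,\ell)$ samples. This proves (c) and completes the proof of Theorem 1.

## IV. Lower Bounds

The next two theorems hold for every integer $n\ge1$ and all $\kappa\ge1$, $M>0$, and $\delta>0$. A random sequence of objectives is *admissible* if it satisfies (A2), (A3), and (A5) and has $\mathbb E\|y^*(0)\|<\infty$.

**Theorem 2:** For every $p\ge1$ there are a connected network with degrees at most four and $n^2\le\chi\le448n^2$, and two admissible sequences of quadratic objectives, with the following properties. On the first sequence, every distributed algorithm that outputs multipliers has

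$$\liminf_{t\to\infty}\mathbb E\|\lambda(t)-\lambda_0^*(t)\|=\Omega(\sqrt\chi\,\ell\,\delta/\gamma).\tag{16}$$

On the second, every distributed algorithm has

$$\limsup_{t\to\infty}\mathbb E\|s(t)-s^*(t)\|=\Omega(\sqrt\chi\,\ell\,M\delta).\tag{17}$$

**Theorem 3:** For every $p\ge2$ there are a network with the same degree and spectral bounds, and an admissible sequence, on which every black-box algorithm has

$$\limsup_{t\to\infty}\mathbb E\|s(t)-s^*(t)\|=\Omega\left(\sqrt\chi\,\ell\left[1+\frac\ell{\log_2(2\chi\ell)}\right]M\delta\right).\tag{18}$$

*Proof:* See Sections IV-A and IV-B. ∎

For a given network and class of algorithms, take the infimum over algorithms of the supremum over admissible sequences of $\limsup_t\mathbb E\|s(t)-s^*(t)\|$. Let $\mathcal E$ be the supremum of this value over connected networks with $\chi\le\bar\chi$.

**Corollary 1:** Let $\bar\chi\ge448$. For the class of all distributed algorithms,

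$$\mathcal E=\Theta_p\big(\sqrt{\bar\chi}\,\ell\,M\delta\big).$$

The same order holds for quadratic objectives and algorithms with short messages. For black-box algorithms and $p\ge2$,

$$\mathcal E=\Theta_p\left(\sqrt{\bar\chi}\,\ell\left[1+\frac\ell{\log_2(2\bar\chi\ell)}\right]M\delta\right).$$

*Proof:* The upper bounds follow from (5) and Theorem 1, whose lengths increase with $\chi$ up to an absolute factor. For the lower bounds take $n=\lfloor\sqrt{\bar\chi/448}\rfloor$. ∎

*Remark 2:* These are worst-case statements under the hypotheses of [1, Theorem 1]. The hard sequences are not generated by a fixed model with independent observation noise. The hard networks grow with $\kappa$. For Theorem 2 this is unavoidable, since flooding is a halving routine whose length is the diameter.

Both proofs use the following networks, which are constructed in Appendix C.

**Lemma 5:** For all integers $n,i\ge1$ there is a connected network with degrees at most four and

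$$6n2^i\le K\le12n2^i,\qquad\gamma\ge1/(8n),\qquad n^2\le\chi\le448n^2.$$

It has a pendant path $A$ of $n$ sensors attached at a sensor $o$. The set $S$ of sensors within distance $D=ni$ of $o$ satisfies $|S|\le3n2^i\le K/2$.

By scaling we assume $M=1$. Unused coordinates receive a fixed quadratic of unit curvature, so it suffices to take $p=1$ in Theorem 2 and $p=2$ in Theorem 3.

### A. Proof of Theorem 2

Distant sensors will move the optimum slightly, and a few sensors of high curvature will turn that motion into a large change of gradient.

Take $i=1+\lfloor\log_2\kappa\rfloor\ge\ell/2$, so that $|S|\le6n\kappa$. Put $h_k=\kappa$ on $A$ and $h_k=1$ elsewhere. Define $v_k=h_k$ on $S$ and $v_k=-\sum_{l\in S}h_l/(K-|S|)$ outside $S$. Then $\sum_kv_k=0$, and the Cauchy–Schwarz inequality gives

$$\|v\|^2\le2\sum_{k\in S}h_k^2\le16\kappa^2n.$$

Let $r=\lceil D/2\rceil$, which is $\Omega(\sqrt\chi\,\ell)$, and let $\xi_1,\xi_2,\dots$ be independent uniform signs. Set $\sigma(0)=0$ and $\sigma(t)=\sigma(t-1)+\xi_{\lceil t/r\rceil}\delta/\|v\|$. The first sequence is

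$$\phi_k(s,t)=\tfrac12h_ks^2+(v_k-h_k)\sigma(t)s.\tag{19}$$

Here $s_{\rm MAP}(t)=\sigma(t)$ and $y^*(t)=\sigma(t)v$, so the sequence is admissible.

The objectives in $S$ do not involve $\sigma$. Hence the outputs of $A\cup\{o\}$ at time $t>D$ depend on $\sigma$ only up to time $t-D-1$. The last $D+1$ increments include all $r$ increments governed by one of the signs. Reversing that sign leaves these outputs unchanged and changes $\sigma(t)$ by $2r\delta/\|v\|$.

Sum the equations $\mathbf C^T\lambda_0^*=y^*$ over the $j$ sensors at the free end of $A$. This shows that the multiplier on the $j$th edge is $j\kappa\sigma(t)$, up to orientation. Averaging over the sign and using the triangle inequality,

$$\mathbb E\|\lambda(t)-\lambda_0^*(t)\|\ge\kappa\Big(\sum_{j=1}^nj^2\Big)^{1/2}\frac{r\delta}{\|v\|}\ge\frac{nr\delta}7.$$

Since $n\ge1/(8\gamma)$, this proves (16).

For the second sequence, replace (19) at every positive multiple $t$ of $r$ by

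$$\phi_k(s,t)=\tfrac12\big(s+(v_k-\kappa)\sigma(t)\big)^2.$$

The array $y^*(t)$ is unchanged, but now $s_{\rm MAP}(t)=\kappa\sigma(t)$. At such a time a sensor in $A$ receives the function $s^2/2$. Everything else that can have reached it depends on $\sigma$ only up to time $t-r$. Reversing the last sign therefore gives

$$\mathbb E\|s(t)-s^*(t)\|\ge\sqrt n\,\kappa r\delta/\|v\|\ge r\delta/4.$$

This proves (17). ∎

### B. Proof of Theorem 3

We hide a sign at the crossing of two monotone curves, so that finding it takes many trips across the network. The idea of encoding pointer chasing in such a crossing comes from lower bounds for planar linear programming [15], [16].

For a small absolute constant $c_*>0$, let $h$ be the largest even integer not exceeding $c_*\ell/\log_2(2n\ell)$. If $h=0$, then (18) follows from (17). Assume $h\ge2$. Use Lemma 5 with $i=\lfloor\ell/4\rfloor$, and let sensors 1 and 2 be at distance $D=ni$. Put

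$$T=hD-2,\qquad b=T^6,\qquad\Lambda=(4b)^h.$$

Since $\ell\ge2/c_*$, both $D$ and $T$ exceed any prescribed constant when $c_*$ is small. Moreover $T=\Omega(\sqrt\chi\,\ell[1+\ell/\log_2(2\chi\ell)])$, so it suffices to force an error of $\Omega(T\delta)$. Finally, $T\le n\ell^2$ and $K\le12n2^{\ell/4}$ give

$$KT^2\Lambda^4\le2^{\ell/4+O(c_*\ell)}.\tag{20}$$

*Step 1: Tables.* A *leaf* is an integer $0\le x<b^h$, with base-$b$ digits $x_1,\dots,x_h$, the most significant first. A *table* assigns a pointer $a(w)\in\{0,\dots,b-1\}$ to each word $w$ of fewer than $h$ digits, and a label $\zeta(x)=\pm1$ to each leaf. Its *target* is the leaf $x^*$ with $x_j^*=a(x_1^*\cdots x_{j-1}^*)$ for all $j$. For $k=1,2$ define

$$g_k(x)=\sum_{j=1}^h(4b)^{h-j}\Big(x_j-2a(x_1\cdots x_{j-1})\,\mathbb I\{j\equiv k\bmod2\}\Big).$$

Then $|g_k|\le\Lambda/2$ and $g_1(x^*)+g_2(x^*)=0$.

Each $g_k$ is integer valued and strictly increasing. Indeed, if $x<\tilde x$ first differ in digit $j$, that digit raises $g_k$ by at least $(4b)^{h-j}$. The later digits change it by less than $3(b-1)(4b)^{h-j}/(4b-1)$.

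Fix a smooth nondecreasing function $\omega$ that equals $0$ on $[0,1/4]$ and $1$ on $[3/4,1]$. Extend a function $f$ on the leaves by

$$f(x+u)=(1-\omega(u))f(x)+\omega(u)f(x+1),\qquad0\le u\le1,$$

and keep it constant beyond the first and last leaves. Apply this rule to $\zeta(x)$ and to $g_k(x)-x$. The extended $g_k$ has slope between $1$ and $O(\Lambda)$, and $\zeta$ and its first two derivatives are $O(1)$. Within $1/4$ of a leaf, $g_k$ has slope one and $\zeta$ is constant.

*Step 2: Objectives.* Fix a smooth compactly supported $\psi$ with $\psi(u)=u$ on $[-1,1]$. For $0\le\eta\le\eta_0$ and $k=1,2$ put

$$F_k(u_1,u_2)=\int_0^{u_1}g_k(x)\,dx+\tfrac12u_2^2-\mathbb I\{k=1\}\,\eta\,\zeta(u_1)\psi(u_2).$$

Choose the absolute constant $\eta_0\le1$ so that the Hessian of the last term has norm at most $1/2$. Let $V=2K\Lambda$ and $Y=T\Lambda/\eta_0$. Writing $s=(s',s'')$, set

$$\phi_k(s)=VF_k(s',Ys'')\quad(k=1,2),\qquad\phi_k(s)=\tfrac12\|s\|^2\quad(k>2).\tag{21}$$

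All curvatures lie between $1$ and $O(VY^2\Lambda)=O(KT^2\Lambda^4)$. By (20), this is at most $\kappa=2^{\ell-1}$ when $c_*$ is small.

Let $\xi=\zeta(x^*)$. The sum of the objectives is minimized at

$$s'=\frac{2Vx^*}{2V+K-2},\qquad s''=\frac{\eta\xi VY}{2VY^2+K-2}.$$

To check this, note that $|s'-x^*|\le1/4$ and $|Ys''|\le1/2$. In that region the optimality conditions are linear and are solved by this point.

The first coordinates of $y^*$ form a vector of norm at most $2V\Lambda$. The second coordinates form the vector $\eta\xi v$, where $v$ does not depend on the table or on $\eta$. Direct substitution gives $VY/2\le-v_1\le VY$. The other entries of $v$ are positive and sum to $-v_1$, so $\|v\|\le2VY$.

*Step 3: The sequence.* Divide time into independent epochs, with local times $0,\dots,2T+1$. In each epoch draw a uniform sign $\xi$. At each time $t\ne T+1$, draw a new uniform table, overwrite its target label with $\xi$, and use (21). Take $\eta=\eta_0t/T$ for $t\le T$ and $\eta=\eta_0(2T+1-t)/T$ for $t\ge T+2$. At time $T+1$ use

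$$\phi_k(s,T+1)=\tfrac12\|s-y_1^*(T)+y_k^*(T)\|^2.$$

Then $y^*(T+1)=y^*(T)$ and $s_{\rm MAP}(T+1)=y_1^*(T)$, while sensor 1 receives the fixed function $\|s\|^2/2$.

Every increment of $y^*$ has norm at most $4V\Lambda+2VY\eta_0/T=6V\Lambda$. We may assume that $\delta=6V\Lambda$. Indeed, replacing $\phi_k$ by $\varrho^2\phi_k(\cdot/\varrho)$ preserves curvature and multiplies $s_{\rm MAP}$ and $y^*$ by $\varrho$. The second coordinate of $s_{\rm MAP}(T+1)$ is $\eta_0v_1\xi$, whose magnitude is at least $T\delta/12$.

*Step 4: Sensor 1 is unlikely to learn $\xi$ in time.* Say that sensor $k\in\{1,2\}$ *reads* leaf $x$ of a table when it is shown the pointers that occur in $g_k(x)$ and, if $k=1$, the label $\zeta(x)$.

A gradient call can be answered with two reads. For a minimization call with argument $y=(y',y'')$, minimize first over $s''$. The result is a strictly convex function of $s'$ whose derivative at a leaf $x$ is $Vg_k(x)-y'$. Bisection over the leaves locates the interval that contains its minimizer, and the adjacent leaves determine the answer. Thus any call takes at most $h\log_2b+3$ reads. Up to time $T+1$ of the epoch, each of the two sensors makes at most

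$$Q=2(T+2)(h\log_2b+3)$$

reads.

Fix the random bits of the algorithm and all earlier epochs. Consider the experiment in which the target labels of the present epoch are not overwritten, so that all table entries are independent and uniform. Run all sensors through time $T$, and sensor 1 through its output at time $T+1$.

Fix one table. For $1\le j\le h+1$, let $t_j$ be the first time at which the sensor $k\in\{1,2\}$ with $k\equiv j\bmod2$ reads a leaf of this table that begins with $x_1^*\cdots x_{j-1}^*$. Put $t_j=\infty$ if there is no such time. Thus $t_j$ is the first time that the pointer $x_j^*$ is shown, and $t_{h+1}$ is the first time that the target label is shown.

For $j\le h$, condition on $x_1^*,\dots,x_{j-1}^*$ and on all entries of all tables other than this pointer. The pointer remains uniform. The run cannot depend on it before it is shown, so $t_j$ is fixed. The reads of the other sensor before time $t_j+D$ are fixed too, because the two sensors are $D$ hops apart. One of these reads has $j$th digit $x_j^*$ with probability at most $Q/b$. Hence

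$$\mathrm P(t_{j+1}<t_j+D)\le Q/b.$$

If none of these $h$ events occurs, then $t_{h+1}\ge hD>T+1$. A union bound over the $T+1$ tables shows that some target label is shown with probability at most $(T+1)hQ/b$. Since $h\le T$ and $b=T^6$, this is at most $1/2$ for large $T$.

The event that no target label is shown is independent of $\xi$. On that event, overwriting the target labels does not change the run, so $s_1(T+1)$ does not depend on $\xi$. Therefore

$$\mathbb E\|s_1(T+1)-s_{\rm MAP}(T+1)\|\ge T\delta/24$$

in every epoch, which proves (18). ∎

## V. Conclusion

Under the hypotheses of the D-MAP theorem, the polynomial dependence of the tracking error on the condition number can be made logarithmic in fixed dimension. The order $\sqrt\chi\log(2\kappa)$ is attained by averaging log-likelihoods, and no distributed algorithm improves it in the worst case. For quadratic objectives it is attained with messages of the size used by D-MAP. For black-box algorithms in fixed dimension at least two, the optimal order is larger by the factor $1+\ell/\log_2(2\chi\ell)$.

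The optimal dependence on $p$ is not determined here. For black-box algorithms that must also use short messages, our bounds in fixed dimension $p\ge2$ differ by a factor of at most $O_p(\log(2\chi\ell))$. The routines evaluate local integrals exactly and their constants have not been optimized, so we make no claim about their computational cost.

## Appendix A
## Nets for Log-Concave Laws

We use two facts from [17, Section 5]. Under a log-concave law, every half-space containing the mean has probability at least $1/e$. A log-concave density on $\mathbb R$ with variance one is at most one.

An open convex set that misses the origin lies in an open half-space whose boundary contains the origin. Its probability is at most $1-1/e<2/3$, so $\{0\}$ is a $2/3$-net.

For general $\nu\le2/3$, put $r=\sqrt{2p/\nu}$. Let $\mathcal N$ be a maximal $\nu/(4p)$-separated subset of the ball of radius $r$. Comparing volumes gives $|\mathcal N|\le(1+8pr/\nu)^p\le(4p/\nu)^{2p}$.

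Suppose that an open convex set has probability greater than $\nu$. By Markov's inequality, its intersection with the open ball of radius $r$ has probability greater than $\nu/2$. One-dimensional marginals are log-concave with variance one, so this intersection has width greater than $\nu/2$ in every direction. By John's theorem, a convex body contains an ellipsoid whose $p$-fold dilation about its center contains the body. The intersection therefore contains a ball of radius greater than $\nu/(4p)$, and so it meets $\mathcal N$.

## Appendix B
## The Accelerated Halving Routine

This is the method of [8], stopped once (4) holds. Use the normalization of Section III-A with $\epsilon=1/3$. On arrays of zero average, $\mathbf B=\mathbf I-\mathbf P$ has eigenvalues in $[2/3,4/3]$.

The convex conjugate $\phi_k^\star$ is $1/\kappa$-strongly convex and has a $1$-Lipschitz gradient. Hence $\Psi(w)=\sum_k\phi_k^\star((y+\mathbf Bw)_k)$ is convex with a $16/9$-Lipschitz gradient. Evaluating that gradient takes two averagings and one minimization call. There is a minimizer $w^*$ with $y+\mathbf Bw^*=y^*$ and $\|w^*\|\le\frac32\|y-y^*\|$.

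For a convex function with an $L$-Lipschitz gradient, $j$ accelerated gradient steps from the origin give suboptimality at most $2L\|w^*\|^2/(j+1)^2$ [18, Theorem 4.4]. Thus

$$\frac1{2\kappa}\|y+\mathbf Bw^j-y^*\|^2\le\Psi(w^j)-\Psi(w^*)\le\frac{8\|y-y^*\|^2}{(j+1)^2}.$$

With $j=\lceil8\sqrt\kappa\rceil$, the update $\lambda^+=\lambda+\mathbf C\tilde\pi(\mathbf C^T\mathbf C)w^j$ achieves (4) in $O(\sqrt{\kappa\chi})$ samples.

## Appendix C
## Proof of Lemma 5

By [19], repeated two-lifts of the complete bipartite graph $K_{3,3}$ give cubic graphs on $6\cdot2^i$ vertices with Laplacian gap at least $3-2\sqrt2>1/6$. Replace every edge by a path of $n$ edges, and attach a path $A$ of $n$ new vertices to an original vertex $o$.

The bounds on $K$ follow by counting, and $4\le\Gamma^2\le8$ because the largest degree is four. Comparison with the subdivided cubic tree gives $|S|\le n+1+3n(2^i-1)\le3n2^i$.

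For a scalar array $z$, put $E=\|\mathbf Cz\|^2$ and let $\mu$ be the mean of $z$ over the original vertices. The spectral gap and the Cauchy–Schwarz inequality along each path give

$$\sum_{k\text{ original}}(z_k-\mu)^2\le6nE.$$

Assign each path to an original vertex at one of its ends. A new vertex $l$ on a path assigned to $k$ satisfies $(z_l-\mu)^2\le2(z_k-\mu)^2+2nE'$, where $E'$ is the contribution of that path to $E$. Each original vertex receives at most $4n$ new vertices. Summing,

$$\sum_k(z_k-\mu)^2\le(1+8n)\,6nE+2n^2E\le56n^2E.$$

Thus $\gamma^2\ge1/(56n^2)$ and $\chi\le448n^2$.

Finally, let $z$ take the values $1,\dots,n$ along $A$, starting next to $o$, and vanish elsewhere. Then $E=n$ and

$$\|z-\bar z\|^2\ge(1-n/K)\|z\|^2\ge5n^3/18.$$

Hence $\gamma^2\le4/n^2$ and $\chi\ge n^2$. ∎
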